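# PATTERN RECOVERY BY SLOPE UNDER THE BEST DESIGN

Claude

*Autonomous unpublished manuscript*

SLOPE can recover the signs, clusters and ranking of regression coefficients when its irrepresentability condition holds. We determine how many observations this requires when the design matrix and the weights are both chosen optimally. The pattern $M\in\mathbb Z^p$ has i.i.d. symmetric entries, independent of the design. On average $s$ of them are nonzero, and they form $k=s^{o(1)}$ clusters, none much smaller than $s/k$. If $kp/s\to\infty$ and $\log(p/s)=o(k^2\log s)$, the minimal sample size $n^*$ satisfies
$$\frac1{n^*}-\frac1p\sim\frac1{8\,\mathbb E\|M\|_2^2\,\log s}.$$
Random tight frames with staircase weights attain this threshold for sufficiently strong signals. Below it, recovery fails with probability tending to one for every design and every signal strength. The failure extends to all convex penalties that are invariant under signed permutations and strictly increasing in each absolute coordinate, even if they are tuned with knowledge of the true coefficients.

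*MSC2020 subject classifications:* Primary 62J07; secondary 62J05, 62K05.

*Keywords and phrases:* SLOPE, pattern recovery, irrepresentability condition, optimal design, tight frames.

## 1. Introduction

In the regression model
$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\tag{1.1}$$
the dimension can be reduced by discarding predictors, and also by merging predictors whose coefficients have equal magnitude. SLOPE [3] does both. It minimizes
$$\tfrac12\|Y-Xb\|_2^2+\sum_{i=1}^p\lambda_i|b|_{(i)},\tag{1.2}$$
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$ and $\lambda_1>\dots>\lambda_p>0$. The signs of a vector, its clusters of equal magnitudes and the order of these clusters form its *pattern* [11].

For a unique SLOPE minimizer, the rank of $X$ bounds the number of nonzero clusters, whereas for LASSO it bounds the number of nonzero coefficients [11]. One might therefore hope that, with a good design, patterns with few clusters can be recovered from few observations.

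Bogdan, Dupuis, Graczyk, Kołodziejek, Skalski, Tardivel and Wilczyński [2] found the irrepresentability condition that governs pattern recovery. Their asymptotic results keep $p$ fixed, as do those of Hejný et al. [9]. Graczyk et al. [8] extended the condition to polyhedral penalties and estimated by simulation how its probability depends on $n$. For LASSO with a standard Gaussian design, Wainwright [13] proved that sign recovery has a sharp threshold at $2s\log(p-s)$ observations. Lower bounds on estimation error for large classes of convex penalties are known for Gaussian designs [4] and rotationally invariant designs [12]. None of these results says what the best design can achieve.

In this article we answer that question for patterns with random positions and signs. Under the assumptions of Section 3, the answer depends on the pattern only through its Euclidean norm. For $k\to\infty$ equally likely clusters, with $k=s^{o(1)}$ and $\log(p/s)=o(k^2\log s)$, it reads
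$$n^*\sim\frac83k^2s\log s\quad\text{if }p\gg k^2s\log s,\qquad\qquad s-n^*\sim\frac{3s}{8k^2\log s}\quad\text{if }p=s.$$
Thus clustering does not remove the dependence on the number of nonzero coefficients, and no design avoids the quadratic cost in the number of clusters.

The main work is the lower bound, which assumes nothing about the design. Columns may be strongly correlated and may have arbitrary norms. The proof shows that low rank forces the correlations with the residual to spread out within each cluster. Optimality requires these ranges to be stacked in the order of the clusters, and below the threshold they do not fit.

Several ingredients adapt known ideas. These are the trace argument behind the Welch bound [14, 1], volume sampling for cross approximation [7, 15], the counting of sign vectors [6], and Gaussian comparison through a smoothed maximum [5].

## 2. Preliminaries and basic notions

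### 2.1. Patterns and the irrepresentability condition

We use the notation of [2]. The pattern of $b$ is $\mathrm{patt}(b)_i=\mathrm{sign}(b_i)\,\mathrm{rank}(|b_i|)$, where the distinct nonzero magnitudes are ranked increasingly. For a pattern $M$ with $k$ nonzero clusters, put $K_j=\{i:|M_i|=j\}$ for $0\le j\le k$.

The columns of $U_M\in\mathbb R^{p\times k}$ are the signed indicators of $K_k,\dots,K_1$. Set $\tilde X_M=XU_M$ and $\tilde\Lambda_M=U_{|M|_\downarrow}'\Lambda$. The entries of $\tilde\Lambda_M$ are the sums of the weights over the sorted positions of the clusters. Let $D_M$ be the subdifferential of the penalty in (1.2) at $M$.

The *irrepresentability (IR) condition* is
$$X'(\tilde X_M')^+\tilde\Lambda_M\in D_M.\tag{2.1}$$
The *open IR condition* has the relative interior $\mathrm{ri}(D_M)$ in place of $D_M$. We need three facts from [2].

* **(F1)** We have $y\in\mathrm{ri}(D_M)$ if $U_M'y=\tilde\Lambda_M$ and the sums $\sum_{i\le m}(\lambda_i-|y|_{(i)})$, $1\le m\le p$, are nonnegative and vanish exactly at the last positions of the $k$ nonzero clusters.
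* **(F2)** Under the IR condition, SLOPE recovers $M$ from noiseless data when the gaps between the magnitudes of $\beta$, including zero, are large enough.
* **(F3)** Under the open IR condition, SLOPE with weights $\alpha\Lambda$ recovers $M$ with probability tending to one, for any fixed noise law, if $\alpha\to\infty$ and the smallest gap divided by $\alpha$ tends to infinity.

### 2.2. Random patterns

All limits are taken as $s\to\infty$, and the other parameters may depend on $s$. Let $M_i=\sigma_i|M_i|$, $1\le i\le p$, where all signs and magnitudes are independent, $\sigma_i$ is uniform on $\{-1,1\}$, and
$$\mathbb P(|M_i|=j)=q_j\quad(0\le j\le k),\qquad q_1+\dots+q_k=\rho:=s/p.$$
Zero coordinates also carry a sign $\sigma_i$. Throughout the paper we assume, for a constant $B\ge2$, that
$$\log k=o(\log s),\qquad \min_{1\le j\le k}q_j\ge\frac{\rho}{Bk},\qquad q_0\ge\frac1B\ \text{ if }k=1.\tag{A}$$
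With probability tending to one, $K_1,\dots,K_k$ are nonempty, so that $M$ is a pattern. Otherwise we count recovery as failing. Write
$$L=\log s,\qquad W=\mathbb E\|M\|_2^2=p\sum_jj^2q_j,\qquad\text{so that}\quad \frac{k^2s}{3B}\le W\le k^2s.$$

### 2.3. Three auxiliary results

The following lemmas are proved in the Appendix. We denote the decreasingly ordered singular values of $D$ by $\mathrm{sv}_m(D)$, and the Frobenius norm by $\|\cdot\|_F$.

**LEMMA 1.** *Let $C\in\mathbb R^{p\times p}$, let $2r+2\le p$, and put*
$$\varphi^2=\max_{H\subset\{1,\dots,p\}}\sum_{m>r}\mathrm{sv}_m(C_{H,H^c})^2.$$
*There is an index set $I_0$ with $|I_0|\ge p-2r$ such that*
$$C_{I_0,I_0}=\mathrm{diag}(c)+N+R,$$
*where $\mathrm{rank}(R)\le r$, the diagonal of $N$ is zero, and $\|N\|_F\le2(r+1)\varphi$.*

**LEMMA 2.** *For $\kappa\in(0,1/2]$ there is $\vartheta\in(0,1)$ such that the following holds for all large $L$. Let $Z_0,\dots,Z_m$ be independent and symmetric, with total variance one. Suppose that $Z_0$ is Gaussian, possibly zero, and that $|Z_l|\le e^{\vartheta L}$ and $\mathrm{Var}\,Z_l\le\vartheta/L$ for $l\ge1$. Then*
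$$\mathbb P\Big(\sum_lZ_l\ge(1-\kappa)\sqrt{2L}\Big)\ge e^{-(1-\kappa)L}.$$

**LEMMA 3.** *Let $Z$ have i.i.d. symmetric coordinates bounded by one. Let $g$ have i.i.d. centered Gaussian coordinates of the same variance. Suppose that a matrix $G$ with $d$ rows and a number $\omega>0$ satisfy $\omega^3\sum_l|G_{il}|^3\le1$ for all $i$. Then, for $z\in\mathbb R^d$ and $\zeta>0$,*
$$\mathbb P\big(\max_i(GZ+z)_i\le0\big)\le C_0(d+1)\Big[e^{-\omega\zeta}+\mathbb P\big(\max_i(Gg+z)_i\le\zeta\big)\Big],$$
*where $C_0$ is an absolute constant.*

We also use three standard facts. First, $m$ affine functions on a space of dimension $d$ produce at most $(2m+1)^d$ sign vectors. The other two are Lévy's inequality and the contraction principle [10, Proposition 2.3 and Theorem 4.4]. For independent symmetric $Z_l$ and constants $|a_l|\le1$, they state that
$$\mathbb P\big(\max_l|Z_l|>y\big)\le2\,\mathbb P\Big(\Big|\sum Z_l\Big|>y\Big),\qquad \mathbb P\Big(\Big|\sum a_lZ_l\Big|>y\Big)\le2\,\mathbb P\Big(\Big|\sum Z_l\Big|>y\Big).$$

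## 3. The threshold of pattern recovery

For $n\le p$, define the *load*
$$\Theta=8W\Big(\frac1n-\frac1p\Big)\log s.$$

Let $\mathcal F$ be the class of convex functions $f:\mathbb R^p\to\mathbb R$ that are invariant under signed permutations and strictly increasing in each $|b_i|$. It contains every SLOPE penalty.

Let $\mathcal R$ be the event that there exist $\beta$ with pattern $M$, a penalty $f\in\mathcal F$, and a minimizer of
$$b\mapsto\tfrac12\|X\beta+\varepsilon-Xb\|_2^2+f(b)$$
whose pattern is $M$. Both the penalty and the magnitudes of $\beta$ may therefore be chosen after seeing $(X,\varepsilon,M)$.

**THEOREM 4 (Necessity).** *Assume* (A). *Let $(X,\varepsilon)$ be independent of $M$, with an otherwise arbitrary law.*

(i) *If $kp/s\to\infty$ and $\liminf\Theta>1$, then $\mathbb P(\mathcal R)\to0$.*

(ii) *There is a constant $\Theta_B$, depending only on $B$, such that $\liminf\Theta>\Theta_B$ implies $\mathbb P(\mathcal R)\to0$ with no condition on $kp/s$.*

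For the converse we use weights that jump in the middle of each cluster. Put $\mu=\sqrt{\log p/\log s}$ and $P_j=p(q_k+\dots+q_{j+1}+q_j/2)$, and define
$$\lambda_i=\mu+2\,\#\{1\le j\le k:i\le P_j\}+\frac1{s+i}.\tag{3.1}$$
The last term serves only to make the sequence strictly decreasing.

**THEOREM 5 (Sufficiency).** *Assume* (A), *$\log(p/s)=o(k^2\log s)$ and $\limsup\Theta<1$. Let the rows of $X$ be an orthonormal basis of a uniformly random $n$-dimensional subspace of $\mathbb R^p$, independent of $M$. Then the open IR condition holds for the weights* (3.1) *with probability tending to one.*

By (F3), SLOPE with a suitable multiple of (3.1) then recovers sufficiently strong signals. Averaging over $X$ gives deterministic designs with the same property.

Let $n^*$ be the least $n$ for which some deterministic $X\in\mathbb R^{n\times p}$ and some $\Lambda$ satisfy (2.1) with probability at least $1/2$.

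**COROLLARY 6.** *Assume* (A).

(i) *If $kp/s\to\infty$ and $\log(p/s)=o(k^2\log s)$, then*
$$\frac1{n^*}-\frac1p\sim\frac1{8W\log s}.$$

(ii) *For large $s$, we have $n^*\ge s-C_B\,s/(k^2\log s)$, where $C_B$ depends only on $B$.*

PROOF. By (F2), the IR condition implies $\mathcal R$ with $\varepsilon=0$. Part (i) now follows from Theorems 4(i) and 5. Rounding is negligible, because $n$ and $p-n$ both diverge at any fixed positive load.

For (ii), if $n\le s-C_Bs/(k^2L)$, then $1/n-1/p\ge(s-n)/s^2$. Hence $\Theta\ge8C_B/(3B)$, and Theorem 4(ii) applies when $C_B$ is large. □

For $k\to\infty$ equally likely clusters we have $W\sim k^2s/3$, which gives the formulas in the Introduction.

**REMARK.** The lower bound concerns the pattern of the minimizer itself. It does not cover estimators that are thresholded afterwards, as in [8], or designs correlated with the pattern. Assumption (A) excludes a single cluster containing almost all coordinates. We do not determine the signal strength needed in (F3).

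The penalty enters the proof of Theorem 4 only through the next lemma. For $t\in\mathbb R^k$, with $t_0=0$, write
$$\xi_l(t)=\sigma_lt_{|M_l|},\qquad C=X'X,\qquad h=X'\varepsilon,\qquad\pi(t)=h+C\xi(t).$$

**LEMMA 7.** *On $\mathcal R$, there is $t\in\mathbb R^k$ such that $\pi=\pi(t)$ satisfies the* order condition
$$\sigma_i\pi_i>0\ \text{ if }M_i\ne0,\qquad\sigma_i\pi_i\ge|\pi_l|\ \text{ if }|M_i|>|M_l|.\tag{3.2}$$

PROOF. Let $b$ be the minimizer. Then $\beta-b=\xi(t)$ for some $t$, and optimality gives $\pi(t)\in\partial f(b)$. Replacing a nonzero $b_i$ by zero strictly lowers $f$, so $\pi_ib_i>0$.

By invariance, $\pi'b\ge\pi'\tilde b$ for every signed permutation $\tilde b$ of $b$. Exchange the magnitudes at positions $i$ and $l$, and give position $l$ the sign of $\pi_l$. This yields $(\sigma_i\pi_i-|\pi_l|)(|b_i|-|b_l|)\ge0$. □

## 4. Pattern recovery under random tight frames

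PROOF OF THEOREM 5. *The weights.* By Chebyshev's inequality, with probability tending to one, all sums $|K_k|+\dots+|K_j|$, $j\ge1$, are within $s^{2/3}$ of their means. Condition on such an $M$.

On the sorted positions of $K_j$, $j\ge1$, the weights are first $\mu+2j+o(1)$ and then $\mu+2j-2+o(1)$. Each value occupies a fraction $1/2+o(1)$ of these positions, uniformly in $j$. On the positions of $K_0$ the weights are $\mu+o(1)$.

Let $\bar\Lambda=U_M(U_M'U_M)^{-1}\tilde\Lambda_M$. This vector vanishes on $K_0$, and elsewhere $\sigma_i\bar\Lambda_i=\mu+2|M_i|-1+o(1)$. Since $(\mu-1)^2\le\mu^2-1=o(k^2)$, we have
$$\|\bar\Lambda\|_2^2=(4+o(1))W.\tag{4.1}$$

Fix $a\in(0,1)$. For large $s$, a vector $y$ lies in $\mathrm{ri}(D_M)$ whenever
$$U_M'y=\tilde\Lambda_M,\qquad\max_{i\notin K_0}|y_i-\bar\Lambda_i|\le a,\qquad\max_{i\in K_0}|y_i|\le a\mu.\tag{4.2}$$
Indeed, the magnitudes of such a vector are ordered according to the clusters. Within a nonzero cluster, the differences $\lambda_i-|y|_{(i)}$ are first positive, then negative, and sum to zero. On the zero cluster they are positive. Thus (F1) applies.

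*The IR vector.* The vector $y=X'(\tilde X_M')^+\tilde\Lambda_M$ is almost surely the shortest element of $\mathrm{row}(X)$ whose projection on $\mathrm{col}(U_M)$ equals $\bar\Lambda$. By rotation invariance, $y-\bar\Lambda$ has a uniformly distributed direction in $\mathrm{col}(U_M)^\perp$.

To find its length, consider $\mathrm{span}(\bar\Lambda)\oplus\mathrm{col}(U_M)^\perp$, a space of dimension $p-k+1$. Its intersection with $\mathrm{row}(X)$ is a uniformly random subspace of dimension $n-k+1$. The ratio $\|\bar\Lambda\|_2^2/\|y\|_2^2$ is the squared length of the projection of $\bar\Lambda/\|\bar\Lambda\|_2$ on this intersection. Therefore
$$\frac{\|y-\bar\Lambda\|_2^2}{\|\bar\Lambda\|_2^2}\overset d=\frac{\chi^2_{p-n}}{\chi^2_{n-k+1}},$$
with independent numerator and denominator. The right side is stochastically decreasing in $n$.

Choose $\theta$ with $\limsup\Theta<\theta<1$. Comparison with the sample size of load $\theta$, together with (4.1), gives
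$$\|y-\bar\Lambda\|_2^2\le(1+o_{\mathbb P}(1))\frac{\theta p}{2L}.$$

The direction of $y-\bar\Lambda$ is distributed as that of a standard Gaussian vector projected on $\mathrm{col}(U_M)^\perp$. This projection has squared norm $(1+o_{\mathbb P}(1))p$, and its coordinates have variance at most one. By the Gaussian union bound, its coordinates are at most $(1+o_{\mathbb P}(1))\sqrt{2L}$ in magnitude outside $K_0$, and at most $(1+o_{\mathbb P}(1))\mu\sqrt{2L}$ on $K_0$. Hence (4.2) holds with probability tending to one for any $a\in(\sqrt\theta,1)$. □

**REMARK.** If $p=s$, the proof also works with $\mu=0$, and then $\|\bar\Lambda\|_2^2\sim p\sum_jq_j(2j-1)^2$. For fixed $k$ this permits loads above one. The condition $kp/s\to\infty$ therefore cannot be omitted from Theorem 4(i).

## 5. Failure of pattern recovery under arbitrary designs

We prove that the probability of (3.2) holding for some $t$ tends to zero. By conditioning, we may take $C$ and $h$ to be deterministic, with $\mathrm{rank}(C)\le n$. We may also pass to subsequences. All statements below are for sufficiently large $s$.

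### 5.1. Reduction of the dimension and choice of parameters

We may assume that
$$p\le2k^2sL^{3/2}.\tag{5.1}$$
Indeed, suppose $p>\bar p:=k^2sL^{3/2}$. Generate $M$ by keeping each index with probability $\bar p/p$, and then giving each kept index the magnitude $j\ge1$ with probability $q_jp/\bar p$. All other entries are zero.

Condition on the kept set, whose size is $(1+o(1))\bar p$ with probability tending to one. The order condition restricts to this set and to the corresponding principal submatrix of $C$. Assumption (A) is preserved, $s$ and $W$ change by factors $1+o(1)$, and the new ratio $kp/s$ diverges. The lower limit of the load does not decrease, because $WL/\bar p\to0$.

Fix $\kappa\in(0,1/30]$ and $1<\theta<\theta_0<\liminf\Theta$ as follows. For Theorem 4(i), require $(1-3\kappa)^2\theta>1$. For Theorem 4(ii), take $\kappa=1/30$ and a sufficiently large $\theta=\Theta_B\ge5$. Let $\vartheta$ be given by Lemma 2, and put
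$$\delta=\frac\kappa{20},\qquad\Gamma=\frac{kL}\rho,\qquad r=\lceil\Gamma^6\rceil,\qquad\eta^2=\frac{\theta p}{8WL},\qquad u=\kappa\eta\sqrt{\frac\vartheta L}.$$
By (5.1), $\Gamma=s^{o(1)}$ and $p=s^{1+o(1)}$. Moreover,
$$\frac\theta{8\rho k^2L}\le\eta^2=O(\sqrt L),\qquad u\to0,\qquad u=s^{-o(1)}.\tag{5.2}$$

Define $n_0$ by $(p-n_0)/n_0=(\theta_0/\theta)\eta^2$. Then
$$n\le n_0,\qquad n_0=s^{1+o(1)},\qquad p-n_0\ge\frac p{16k^2L}\gg\frac p{\Gamma^2}.\tag{5.3}$$

Set $j_0=0$ if $q_0\ge1/B$, and $j_0=1$ otherwise. By (A), $k>j_0$ and $q_j\ge1/\Gamma$ for all $j\ge j_0$.

Finally, put $\ell=\log(2Bk/\rho)=o(L)$ and $m_0=\lfloor\kappa L/(2\ell)\rfloor\le L$. We claim that
$$\eta^2/u^2\le km_0\qquad\text{or}\qquad km_0u\ge1.\tag{5.4}$$
If the first inequality fails, then $k\le3\ell/(\kappa^3\vartheta)$. Since $\rho=2Bke^{-\ell}$, (5.2) gives
$$km_0u\ge\frac{\kappa^2\sqrt{\vartheta\theta}}{9\ell\sqrt\rho}\ge c(\kappa,B)\sqrt\theta\,e^{\ell/2}\ell^{-3/2}$$
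with $c(\kappa,B)>0$. In case (i) this diverges, because $\ell\to\infty$. In case (ii) it is at least one when $\Theta_B$ is large enough.

### 5.2. A normal form for the Gram matrix

Apply Lemma 1 to $C$ and put $\tau=\|N\|_F/\sqrt p$. We first show that no choice of $t$ can cancel the off-diagonal part of $C$.

**LEMMA 8.** *With probability tending to one,*
$$\max_{i\in K_{j_0}}|\pi_i(t)|\ge3\Gamma^{-10}\tau\|t\|_\infty\qquad\text{for all }t\in\mathbb R^k.$$

PROOF. We may assume $\varphi>0$. Let $H$ attain the maximum in Lemma 1, and put $\gamma^2=\varphi^2/r$. For a matrix $D$, define
$$d(D)=\sum_m\frac{\mathrm{sv}_m(D)^2}{\mathrm{sv}_m(D)^2+\gamma^2}=\mathrm{tr}\,D(D'D+\gamma^2\mathrm{Id})^{-1}D'.$$
Then $d(C_{H,H^c})\ge r/2$. This follows from the first $r$ terms if $\mathrm{sv}_r\ge\gamma$, and from the remaining terms otherwise.

The diagonal entries in the trace lie in $[0,1]$, and deleting rows of $D$ can only increase the remaining ones. By Chebyshev's inequality, keeping each row independently with probability $q$ leaves a value of at least $q\,d(D)/2$, except with probability at most $4/(q\,d(D))$. The same holds for columns.

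Fix $j\ge1$, and let $D$ be the submatrix of $C$ with rows $H\cap K_{j_0}$ and columns $H^c\cap K_j$. With probability $1-O(\Gamma^{-4})$, we have $d(D)\ge\Gamma^4/8$. Condition on everything except the vector $\sigma$ of signs of these columns. For $t_j\ne0$, the restriction of $\pi(t)$ to these rows is $t_j(D\sigma+\nu)$, where $\nu$ lies in a fixed space $\mathcal V$ of dimension at most $k+1$.

Let $G=(DD'+\gamma^2\mathrm{Id})^{-1/2}$, and let $Q$ be the orthogonal projection on $(G\mathcal V)^\perp$. Then
$$\|D\sigma+\nu\|_2\ge\gamma\|QGD\sigma\|_2,\qquad\|QGD\|_{\mathrm{op}}\le1,\qquad\|QGD\|_F^2\ge d(D)-k-1\ge\Gamma^4/9.$$
The variable $\|QGD\sigma\|_2^2$ has mean $\|QGD\|_F^2$ and variance at most twice its mean. It therefore exceeds one with probability $1-O(\Gamma^{-4})$.

A union bound over the $k\le\Gamma$ values of $j$ gives $\max_{i\in K_{j_0}}|\pi_i(t)|\ge\gamma\|t\|_\infty/\sqrt p$ for all $t$. Finally,
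$$\frac\gamma{\sqrt p}\ge\frac\tau{2(r+1)\sqrt r}\ge3\Gamma^{-10}\tau.\qquad\square$$

**LEMMA 9.** *If at least $p/\Gamma^2$ indices in $I_0$ satisfy $|c_i|\le\Gamma^{-10}\tau$, then the probability that* (3.2) *holds for some $t$ tends to zero.*

PROOF. Put $m=\lceil\Gamma^8\rceil$. By averaging, these indices contain a set $T_0$ of size $m$ with
$$\sum_{i,l\in T_0}N_{il}^2\le(m\Gamma^2/p)^2\,p\tau^2.$$
In particular, $\sum_{l\in T_0}|N_{il}|\le\Gamma^{-10}\tau$ for all $i\in T_0$.

With probability tending to one, $T_1=T_0\cap K_k$ has at least $\Gamma^7/2$ elements. Condition on everything except the signs on $T_1$. For $i\in T_1$,
$$\pi_i(t)=t_k\Big(c_i\sigma_i+\sum_{l\in T_1}N_{il}\sigma_l\Big)+\nu_i,$$
where $\nu$ lies in a fixed space of dimension at most $r+k+1$. This space produces at most $(2|T_1|+1)^{r+k+1}=o(2^{|T_1|})$ sign vectors.

Hence, with probability tending to one, for every $t$ some $i\in T_1$ has $\sigma_i\nu_i\le0$. For this index, $\sigma_i\pi_i(t)\le2\Gamma^{-10}\tau\|t\|_\infty$. But (3.2) and Lemma 8 require $\sigma_i\pi_i(t)$ to be positive and at least $3\Gamma^{-10}\tau\|t\|_\infty$. □

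From now on we assume that fewer than $p/\Gamma^2$ indices are as in Lemma 9. Then $\tau>0$, since otherwise $\mathrm{rank}(C)\ge p-3r-p/\Gamma^2>n_0$.

Remove these indices from $I_0$. Remove also every index whose row or column in $N$ has Euclidean norm above $\Gamma\tau$. The remaining set $I$ has $|I|\ge p-4p/\Gamma^2$. Define $A=(a_{il})_{i,l\in I}$ by $a_{il}=N_{il}/c_i$. This matrix has zero diagonal, and
$$\mathrm{rank}(\mathrm{Id}+A)\le n+r,\qquad\text{all rows and columns of }A\text{ have norm at most }\Gamma^{11}.\tag{5.5}$$

Condition on all signs and magnitudes outside $I$, and restrict $\xi(t)$ to $I$. There is then a fixed space $\mathcal N\subset\mathbb R^I$, of dimension at most $r+k+1$, such that for every $t$ some $\nu\in\mathcal N$ satisfies
$$\pi_i(t)=c_i\big(\xi_i(t)+(A\xi(t))_i+\nu_i\big),\qquad i\in I.\tag{5.6}$$

### 5.3. Noisy rows

Let $S_i=\{l:|a_{il}|>s^{-\delta}\}$. By (5.5), each $S_i$ has at most $s^{2\delta+o(1)}$ elements, and each index belongs to at most $s^{2\delta+o(1)}$ of these sets.

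Write $A=A^{(0)}+A^{(1)}+A^{(2)}$. Here $A^{(0)}$ contains the entries of magnitude at most $s^{-\delta}$, the matrix $A^{(1)}$ contains the other entries clipped to $[-u,u]$, and $A^{(2)}$ is the remainder. Denote their rows by $a_i^{(0)},a_i^{(1)},a_i^{(2)}$. For a subspace $V\subset\mathbb R^I$, put
$$\alpha_i=\|a_i^{(2)}\|_1,\qquad\eta_i(V)^2=\|a_i^{(1)}\|_2^2+\mathrm{dist}(a_i^{(0)},V)^2.$$
Call row $i$ *$V$-noisy* if
$$\tfrac43\alpha_i+\eta_i(V)/\eta>1.$$
A $V$-noisy row is also noisy for every subspace of $V$.

**LEMMA 10.** *If $\dim V\le s^{1-4\delta}$, then at least $p/\Gamma^2$ rows are $V$-noisy.*

PROOF. Suppose not, and let $P$ be the orthogonal projection on $V$. All rows and columns of $A^{(1)}$ have $\ell_1$ norm at most $s^\delta\Gamma^{22}$, which therefore bounds its operator norm. Thus $\|A^{(1)}P\|_F^2\le s^{1-2\delta+o(1)}$, and all but $s^{1-\delta+o(1)}$ rows satisfy $\|Pa_i^{(1)}\|_2\le s^{-\delta/2}$.

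Let $I_1$ consist of the rows that satisfy this bound and are not $V$-noisy. By (5.3), $p_1:=|I_1|=p-o(p-n_0)$.

Put $F=A^{(1)}+A^{(0)}(\mathrm{Id}-P)$. The vectors $a_i^{(0)}$ and $a_i^{(1)}$ have disjoint supports. For $i\in I_1$, the $i$th row of $F$ therefore satisfies
$$\|F_i\|_2^2=\eta_i(V)^2-2\langle Pa_i^{(1)},a_i^{(0)}\rangle\le\eta_i(V)^2+o(\eta^2).$$
Consequently,
$$\alpha_i\le3/4,\qquad\|F_i\|_2\le(1-\alpha_i+o(1))\eta\qquad(i\in I_1).$$

Restrict $A^{(2)}$, $F$ and $A^{(0)}P$ to $I_1\times I_1$. The matrix $D=(\mathrm{Id}+A^{(2)})^{-1}$ exists, and its rows have $\ell_1$ norm at most $4$. Put $E=DF$. By (5.5),
$$\mathrm{rank}(\mathrm{Id}+E)\le n_1:=n_0+r+\dim V.$$
Applying the identity $E=F-A^{(2)}E$ to a row of $E$ of maximal norm shows that every row of $E$ has norm at most $(1+o(1))\eta$.

We also have $\mathrm{tr}\,E=o(p)$. Indeed, the entries of $A^{(0)}+A^{(1)}$ are at most $u$ in magnitude, so this part contributes at most $4up$. The matrix $DA^{(0)}P$ has rank at most $\dim V$ and rows of norm at most $4\Gamma^{11}$, so its trace is at most $4\Gamma^{11}\sqrt{p\dim V}$ in magnitude.

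The inequality $(\mathrm{tr}\,Z)^2\le\mathrm{rank}(Z)\|Z\|_F^2$, applied to $Z=\mathrm{Id}+E$, yields
$$\|E\|_F^2\ge\frac{(p_1-n_1)(p_1+2\,\mathrm{tr}\,E)}{n_1}=(1+o(1))\,p_1\frac{\theta_0}\theta\eta^2,$$
where we used (5.3). Since $\theta_0>\theta$, this contradicts the bound on the rows of $E$. □

We next select many noisy rows that behave almost independently.

**LEMMA 11.** *There is an ordered set $T\subset I$ with $|T|\ge s^{1-5\delta}/2$ and the following properties.*

(a) *The numbers $c_i$, $i\in T$, have the same sign, and their ratios are at most $1+\Gamma^{-2}$.*

(b) *The sets $S_i^+=S_i\cup\{i\}$, $i\in T$, are pairwise disjoint.*

(c) *Each $i\in T$ is $V_i$-noisy, where $V_i$ is spanned by the vectors $a_l^{(0)}$ with $l$ preceding $i$ in $T$.*

(d) *With $S=\bigcup_{i\in T}S_i^+$, we have $\sum_{l\in S}(a_{il}^{(0)})^2\le s^{-2\delta}$ for all $i\in T$.*

PROOF. A noisy row of $A$ has norm at least $u$, so its index satisfies $\Gamma^{-10}\tau<|c_i|\le\Gamma\tau/u$. Divide this range into $s^{o(1)}$ classes, each satisfying (a). Some class contains at least $s^{1-o(1)}$ rows that are $V$-noisy, for every $V$ of dimension at most $s^{1-5\delta}$. Otherwise, the sum of one exceptional subspace from each class would contradict Lemma 10.

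Choose $\lceil s^{1-5\delta}\rceil$ indices successively from this class, each uniformly among those compatible with (b) and (c). The earlier sets $S_i^+$ cover at most $s^{1-3\delta+o(1)}$ indices, so (b) excludes at most $s^{1-\delta+o(1)}$ rows. At least $s^{1-o(1)}$ choices remain at every step.

Suppose that $i$ is chosen before $i'$. Given the earlier choices, a fixed index lies in $S_{i'}^+$ with probability at most $s^{2\delta-1+o(1)}$. The row bound in (5.5) then gives the first estimate below, and the column bound gives the second:
$$\mathbb E\sum_{l\in S_{i'}^+}a_{il}^2\le s^{2\delta-1+o(1)},\qquad\mathbb E\sum_{l\in S_i^+}a_{i'l}^2\le s^{2\delta-1+o(1)}.$$
Since $a_i^{(0)}$ vanishes on $S_i^+$, the sum in (d) has expectation at most $s^{-3\delta+o(1)}$. By Markov's inequality, in some realization at least half of the chosen rows satisfy (d). Discarding the others preserves all four properties. □

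### 5.4. The spread within each cluster

For $\|t\|_\infty=1$, put
$$v(t)=\sum_jq_jt_j^2,\qquad x(t)=\min\Big\{\frac3{4k},\ \eta\sqrt{2Lv(t)}\Big\}.$$
Since $v(t)\ge\rho/(Bk)$, (5.2) gives
$$x(t)\ge(4Bk^3)^{-1/2}.\tag{5.7}$$
We omit the argument $t$ when it is fixed.

**LEMMA 12.** *Let row $i$ be $V$-noisy, let $\|t\|_\infty=1$, and let $g_0$ be an independent standard Gaussian variable. Then*
$$\mathbb P\Big(\sum_{l\in S_i}a_{il}\xi_l+\sqrt v\,\mathrm{dist}(a_i^{(0)},V)\,g_0\ge(1-2\kappa)x\Big)\ge\tfrac12s^{-1+\kappa/2}.$$

PROOF. Write $\eta_i=\eta_i(V)$. If $\eta_i\ge\eta$, put $H=\emptyset$. Otherwise at most $\eta^2/u^2$ entries of the row exceed $u$ in magnitude. In that case, let $H$ index the $m_0$ largest of them, or all of them if there are fewer. Either alternative in (5.4) then gives
$$\sum_{l\in H}|a_{il}|\ge\frac{\min(\alpha_i,1)}k\ge\min\big(\tfrac43\alpha_i,1\big)\,x.$$
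With probability at least $e^{-\ell m_0}\ge s^{-\kappa/2}$, we have $a_{il}\xi_l=|a_{il}|$ for all $l\in H$.

The remaining terms, including the Gaussian one, are independent of this event. By the definition of a noisy row, it suffices to show that their sum is at least $(\min(\eta_i/\eta,1)-2\kappa)x$ with probability at least $s^{-1+\kappa}/2$.

If $\eta_i\le2\kappa\eta$, this follows from symmetry. Otherwise, replace the remaining coefficients $a_{il}$ by $a_{il}^{(1)}$. By the contraction principle, this costs at most a factor two in probability. The resulting sum has variance $v\tilde\eta^2$, where
$$\tilde\eta\ge\eta_i-u\sqrt{m_0}\ge\eta_i-\kappa\eta\ge\kappa\eta.$$
After normalization, each non-Gaussian term has variance at most $u^2/(\kappa\eta)^2=\vartheta/L$ and magnitude at most $v^{-1/2}=s^{o(1)}$. Lemma 2 applies, and
$$(1-\kappa)\tilde\eta\sqrt{2Lv}\ge\big(\min(\eta_i/\eta,1)-2\kappa\big)x.\qquad\square$$

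**PROPOSITION 13.** *With probability tending to one, the following holds simultaneously for all $t$ with $\|t\|_\infty=1$, all $\nu\in\mathcal N$, all $j\in\{j_0,\dots,k\}$ and both signs $\epsilon\in\{-1,1\}$. Some $i\in T\cap K_j$ satisfies*
$$\epsilon\sigma_i\big((A\xi(t))_i+\nu_i\big)>(1-3\kappa)x(t).$$

PROOF. *Fixed parameters.* Put $\zeta=s^{-\delta/10}$ and $\omega=s^{\delta/4}$. Fix $(t,\nu,j,\epsilon)$, and let $\mathcal E$ be the event that
$$\epsilon\sigma_i\big((A\xi)_i+\nu_i\big)\le(1-3\kappa)x+\zeta\qquad\text{for all }i\in T\cap K_j.$$
Decompose
$$(A\xi)_i=y_i+\sum_{l\in S}a_{il}^{(0)}\xi_l+\sum_{l\notin S}a_{il}^{(0)}\xi_l,\qquad y_i=\sum_{l\in S_i}a_{il}\xi_l.$$
Let $g\sim\mathrm N(0,v\,\mathrm{Id})$ be independent of everything else. By (d) and Hoeffding's inequality, the middle sums are all at most $\zeta$ in magnitude, except with probability at most $2|T|\exp(-\zeta^2s^{2\delta}/2)$. The same bound holds with $g$ in place of $\xi$.

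Condition on the signs and magnitudes in $S$, and apply Lemma 3 to the matrix $(\epsilon\sigma_ia_{il}^{(0)})$ with $i\in T\cap K_j$ and $l\notin S$. Its hypothesis holds because $\omega^3s^{-\delta}\Gamma^{22}\le1$. Restoring the middle sums with Gaussian variables gives
$$\mathbb P(\mathcal E)\le s^3\Big[e^{-\omega\zeta}+e^{-\zeta^2s^{2\delta}/2}+\mathbb P(\mathcal E_g)\Big],\tag{5.8}$$
where $\mathcal E_g$ is the event that
$$\epsilon\sigma_i\big(y_i+(A^{(0)}g)_i+\nu_i\big)\le(1-3\kappa)x+4\zeta\qquad\text{for all }i\in T\cap K_j.$$
By (5.7), this threshold is less than $(1-2\kappa)x$.

Examine the rows of $T$ in order. Before row $i$, reveal the projection of $g$ on $V_i$, together with the signs and magnitudes in the earlier sets $S_l^+$. This determines the outcomes of all earlier rows.

Given this information, $y_i+(A^{(0)}g)_i+\nu_i=z+Z$, where $z$ is known and $Z$ is the symmetric variable of Lemma 12 with $V=V_i$. By (b), the pair $(\sigma_i,|M_i|)$ is independent of $Z$ and of the revealed information. By symmetry, $\mathbb P(|z+Z|\ge a)\ge\mathbb P(Z\ge a)$. So row $i$ violates $\mathcal E_g$ with conditional probability at least $q_js^{-1+\kappa/2}/4$. As $\kappa=20\delta$,
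$$\mathbb P(\mathcal E_g)\le\exp\big(-|T|\,q_js^{-1+\kappa/2}/4\big)\le\exp(-s^{5\delta-o(1)}).$$
Together with (5.8), this gives $\mathbb P(\mathcal E)\le\exp(-s^{\delta/10})$.

*Uniformity.* Take an $s^{-2}$-net of the sphere $\{\|t\|_\infty=1\}$, of size $s^{O(k)}$. Moving $t$ to a nearest net point changes $x(t)$ and every $(A\xi(t))_i$ by at most $1/s$.

Partition $\mathcal N$ according to the signs of $\nu_i-m/s$, for $i\in T$ and integers $|m|\le2s^2$. There are $s^{O(r+k)}$ cells; choose a representative of each. For two points of the same cell, the $i$th coordinates either differ by at most $1/s$, or have the same sign and both exceed $s$ in magnitude. In the second case the inequalities above depend only on the sign of $\epsilon\sigma_i\nu_i$, because $|(A\xi)_i|\le\sqrt p\,\Gamma^{11}=o(s)$.

Since $3/s<\zeta$, failure of the proposition implies $\mathcal E$ for one of $\exp(s^{o(1)})$ fixed choices of the parameters. The union bound completes the proof. □

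### 5.5. Proof of Theorem 4

For $t=0$, the order condition requires the signs on the support of $M$ to agree with those of the fixed vector $h$. This has probability tending to zero.

Work on the event of Proposition 13, and suppose that (3.2) holds for some $t\ne0$. Divide $\pi$, $t$ and $\nu$ in (5.6) by $\|t\|_\infty$. If the numbers $c_i$, $i\in T$, are negative, also change the signs of $t$ and $\nu$. Then $\|t\|_\infty=1$ and
$$\sigma_i\pi_i=|c_i|\Big(t_{|M_i|}+\sigma_i\big((A\xi)_i+\nu_i\big)\Big),\qquad i\in T.$$

Put $w=(1-3\kappa)x(t)$. For each $j\ge1$, Proposition 13 gives $i\in T\cap K_j$ with
$$0<\sigma_i\pi_i<|c_i|(t_j-w).$$
In particular, $t_j>w$. If $j>j_0$, it also gives $l\in T\cap K_{j-1}$ with $\sigma_l\pi_l>|c_l|(t_{j-1}+w)$. By (3.2) and Lemma 11(a),
$$t_{j-1}+w\le(1+\Gamma^{-2})(t_j-w)\le t_j-w+\Gamma^{-2}.$$
By (5.7), $\Gamma^{-2}=o(w)$. Adding these inequalities gives
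$$t_j\ge(1-o(1))(2j-j_0)\,w,\qquad1\le j\le k.\tag{5.9}$$

We have $2k-j_0\ge3k/2$. If $x=3/(4k)$, then (5.9) gives
$$t_k\ge(1-o(1))\cdot\frac98\cdot\frac9{10}>1,$$
which is impossible. Hence $x=\eta\sqrt{2Lv}$, and
$$w^2=(1-3\kappa)^2\,\frac{\theta pv}{4W}.$$
Substitute (5.9) into $v=\sum_jq_jt_j^2$ and divide by $v$. We obtain
$$1\ge(1-o(1))(1-3\kappa)^2\,\theta\cdot\frac{p\sum_{j\ge1}q_j(2j-j_0)^2}{4W}.\tag{5.10}$$

The last fraction is always at least $1/4$. With $\kappa=1/30$ and $\theta\ge5$, inequality (5.10) is false. This proves (ii).

The fraction is also at least $1-3Bj_0/k$. If $kp/s\to\infty$, then $j_0/k\to0$, because $j_0=1$ forces $\rho>1/2$. Thus (5.10) contradicts $(1-3\kappa)^2\theta>1$. This proves (i). □

## APPENDIX A: PROOFS

### A.1. Proof of Lemma 1

Let $E_m$ be the sum of $\det(C_{P,Q})^2$ over ordered pairs $(P,Q)$ of disjoint index sets of size $m$, with $E_0=1$.

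If $C_{P,Q}$ is invertible, put $R=C_{\cdot,Q}C_{P,Q}^{-1}C_{P,\cdot}$, a matrix of rank $m$. For distinct $i,l\notin P\cup Q$, the Schur complement formula gives
$$(C-R)_{il}^2=\frac{\det(C_{P\cup\{i\},\,Q\cup\{l\}})^2}{\det(C_{P,Q})^2}.$$
Each disjoint pair of size $m+1$ arises in this way at most $(m+1)^2$ times. If $E_m>0$, averaging with weights $\det(C_{P,Q})^2$ therefore yields a pair with
$$\sum_{i\ne l;\ i,l\notin P\cup Q}(C-R)_{il}^2\le(m+1)^2\frac{E_{m+1}}{E_m}.$$
This is the averaging argument of [15], restricted to disjoint sets. Taking $I_0=(P\cup Q)^c$, it remains to find $m\le r$ with $E_m>0$ and $E_{m+1}\le4\varphi^2E_m$.

If $E_r=0$, take the largest $m<r$ with $E_m>0$. Otherwise let $H$ be a uniformly random subset of $\{1,\dots,p\}$, and let $e_m(H)$ be the $m$th elementary symmetric function of the squared singular values of $C_{H,H^c}$. By the Cauchy–Binet formula, $\mathbb Ee_m(H)=4^{-m}E_m$. The largest element of a set of $r+1$ indices exceeds $r$, so $e_{r+1}(H)\le\varphi^2e_r(H)$. Taking expectations gives $E_{r+1}\le4\varphi^2E_r$. □

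### A.2. Proof of Lemma 2

The Gaussian term is a weak limit of sums of small symmetric two-valued variables, and the event in question is closed. We may therefore assume $Z_0=0$. Choose $b>0$ small in terms of $\kappa$, and then $\vartheta$ small in terms of $b$. Call $Z_l\mathbf 1(|Z_l|>b\sqrt L)$ the large part of $Z_l$.

*Case 1: the large parts have total variance at least $b$.* Put $d=\lceil2/b\rceil$. Each variance is at most $\vartheta/L$, so we can divide the indices into $d$ groups whose large parts each have total variance at least $b/(2d)$. In each group,
$$\sum_l\mathbb P(|Z_l|>b\sqrt L)\ge\frac b{2d}e^{-2\vartheta L}.$$
By independence and Lévy's inequality, the group sum exceeds $b\sqrt L$ with probability at least $be^{-2\vartheta L}/(16d)$. If $\vartheta\le1/(8d)$ and $L$ is large, all groups do so with probability at least $e^{-L/2}$. Their total then exceeds $2\sqrt L$.

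*Case 2: the large parts have total variance less than $b$.* Given the truncated variables, the sum of the large parts is symmetric. At the cost of a factor two in probability, we may therefore assume that $|Z_l|\le b\sqrt L$, with variances $v_l>0$ whose sum $V$ lies in $[1-b,1]$.

Put $\lambda=(1-3\kappa/4)\sqrt{2L}/V\le\sqrt{2L}$ and $\psi_l(y)=\log\mathbb E\cosh(yZ_l)$. For $y\ge0$,
$$\psi_l'(y)\ge yv_le^{-\psi_l(y)}.$$
Let $y_l$ be the largest $y\in[0,2\lambda]$ with $\psi_l'(y)\le\lambda v_l$. On $[0,y_l]$ we have $\psi_l\le2\lambda^2v_l\le4\vartheta$, and hence $\psi_l'(y)\ge e^{-4\vartheta}yv_l$. It follows that $y_l\le e^{4\vartheta}\lambda<2\lambda$, so $\psi_l'(y_l)=\lambda v_l$.

Let $\mathbb Q$ have density $\prod_le^{y_lZ_l-\psi_l(y_l)}$ with respect to $\mathbb P$. Its relative entropy is
$$\mathrm{KL}=\sum_l\big(y_l\lambda v_l-\psi_l(y_l)\big)\le\sum_lv_l\big(y_l\lambda-e^{-4\vartheta}y_l^2/2\big)\le\frac{e^{4\vartheta}(1-3\kappa/4)^2}{1-b}\,L.$$

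Under $\mathbb Q$, the sum has mean $(1-3\kappa/4)\sqrt{2L}$. The inequality $\cosh\le1+|\sinh|$ gives
$$\mathbb E_{\mathbb Q}Z_l^2\le v_l+b\sqrt L\,\psi_l'(y_l)\le v_l(1+2bL).$$
By Chebyshev's inequality, the event $\mathcal G=\{\sum Z_l\ge(1-\kappa)\sqrt{2L}\}$ has $\mathbb Q(\mathcal G)\ge1-17b/\kappa^2$ for large $L$. The data processing inequality gives
$$-\log\mathbb P(\mathcal G)\le\frac{\mathrm{KL}+\log2}{\mathbb Q(\mathcal G)}.$$
Since $(1-3\kappa/4)^2<1-\kappa$, the right side is at most $(1-\kappa)L-\log2$ when $b$ and $\vartheta$ are small and $L$ is large. □

### A.3. Proof of Lemma 3

Put $F(y)=(1+\sum_ie^{\omega y_i})^{-1}$ and $F_i(y)=e^{\omega y_i}F(y)^2$, so that $\sum_iF_i\le F$. Differentiation and Hölder's inequality bound the third derivative of $F$ in a direction $a$ by
$$13\,\omega^3\sum_iF_i(y)|a_i|^3.$$
Let $G_l$ be the $l$th column of $G$. Since $\omega\|G_l\|_\infty\le1$, adding $bG_l$ to the argument changes $F_i$ by a factor of at most $e^{3|b|}$.

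For $\theta\in[0,1]$, let $Z^\theta$ have independent coordinates, each equal to $g_l$ with probability $\theta$ and to $Z_l$ otherwise. Put
$$y=GZ^\theta+z,\qquad y^{(l)}=y-Z_l^\theta G_l,\qquad m(\theta)=\mathbb EF(y).$$
Then
$$m'(\theta)=\sum_l\mathbb E\big[F(y^{(l)}+g_lG_l)-F(y^{(l)}+Z_lG_l)\big].$$
The first two moments of $g_l$ and $Z_l$ agree. Taylor's formula therefore gives, with an absolute constant $C_1$,
$$|m'(\theta)|\le C_1\omega^3\sum_{i,l}|G_{il}|^3\,\mathbb EF_i(y^{(l)}).$$

By independence and Jensen's inequality,
$$\mathbb EF_i(y)\ge\mathbb Ee^{-3|Z_l^\theta|}\;\mathbb EF_i(y^{(l)})\ge e^{-3}\,\mathbb EF_i(y^{(l)}).$$
Thus $|m'|\le C_1e^3m$, and $m(0)\le C_0m(1)$ for an absolute constant $C_0$. The lemma follows from
$$\frac{\mathbf 1(\max_iy_i\le0)}{d+1}\le F(y)\le e^{-\omega\zeta}+\mathbf 1(\max_iy_i\le\zeta).\qquad\square$$
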